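# Calibration Is Enough: Minimax-Optimal Confidence Voting When Wrong Answers Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-Guided Early Stopping (CGES; Aghazadeh et al., 2025) gives an LLM sample of confidence $c$ the voting weight $\log\frac{c(K-1)}{1-c}$. Here $K$ counts the candidate answers, and the wrong ones are assumed equally likely. We ask what $K$ should be when confidences are calibrated and nothing is assumed about the wrong answers. We show that **$K-1$ should be the number of answers one may return, and negative weights should be set to zero.** For continuously distributed confidences, this vote has the smallest worst-case error of any deterministic rule, **up to a factor $1+o(1)$**, and other weightings are exponentially worse. Randomization improves the optimum by an explicit factor, equal to $1$ for one returned answer and about $0.841$ for two. We also give a first-order optimal stopping rule. As a by-product, we solve asymptotically the Erdős–Kleitman matching problem for the corresponding product measures.

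## 1 Introduction

Self-consistency (Wang et al., 2023) samples a language model repeatedly and returns the most frequent answer. CGES replaces the count by a Bayesian score, which amounts to a vote with weights

$$\ell_K(c)=\log\frac{c(K-1)}{1-c}.$$

Its derivation combines two hypotheses. The first is *calibration*: a sample of confidence $c$ is correct with probability $c$. The second is *symmetry*: a wrong sample is uniform over the other $K-1$ candidates.

Better confidence estimators can improve calibration, but they do nothing for symmetry, because models have favorite mistakes. An open-ended question does not even have a natural $K$. The CGES implementation uses one plus the number of distinct answers seen so far. With that choice it can converge to a wrong answer despite perfect calibration (Section 4).

We therefore keep calibration, discard symmetry, and look for the best aggregation rule. The rule may return a shortlist of $L$ answers, as in pass@$L$ evaluation. Ordinary self-consistency is the case $L=1$. **The CGES formula turns out to be optimal once $K$ is read as $L+1$ and the weights are clipped at zero.**

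Our contributions are as follows:

- We bound the minimax error for every confidence vector and characterize when it tends to zero (Theorem 3.2).
- **We determine the minimax error including its leading constant, for both deterministic and randomized rules (Theorem 3.3).** This is the main result.
- We show that the optimal weights are unique up to scale (Proposition 3.5).
- We give a stopping rule with error at most $\delta$ and a first-order optimal expected number of calls (Theorem 3.6).

## 2 Related Work

The closest work is Aghazadeh et al. (2025). They prove Bayes optimality of CGES under symmetric errors, and otherwise prove consistency under an assumed drift condition. Later stopping rules dispense with symmetry by targeting a feature of the sampling distribution: its mode (Huang et al., 2026), its mode or weighted mode (Ota et al., 2026), or an absolute majority (Singh and Ray Chowdhury, 2026). Our guarantees concern the correct answer, which need not be any of these. Di et al. (2025) obtain pass@$L$ regret that is minimax up to constants, in a different model based on reward error and coverage.

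For two alternatives, log-odds weights are optimal by Nitzan and Paroush (1982), and Berend and Kontorovich (2013) bound their error. The problem for $L=1$ is essentially that of intersecting families under product measures (Fishburn et al., 1986). The difficulty lies in $L\ge2$, which leads to families with no $L+1$ pairwise disjoint sets (Kleitman, 1968). For the uniform measure, Frankl and Kupavskii (2017) conjectured that a weighted threshold family is always extremal. Chi et al. (2026) proved this when the matching size is large in terms of the ratio of ground set size to matching size. We treat a fixed matching size, a growing ground set and non-uniform measures. We know of no earlier sharp result in that regime for $L\geq 2$.

Several tools are borrowed. Making $L+1$ hypotheses indistinguishable is the symmetrization argument from list decoding of arbitrarily varying channels (Hughes, 1997). Averaging over partitions comes from Kleitman (1968), and shifting is surveyed by Frankl (1987). Our tail estimate is of the type in Bahadur and Rao (1960). The randomized analysis uses the ramp functions of Embrechts and Puccetti (2006) and a mixability theorem of Wang and Wang (2011). Vovk and Wang (2020) applied that theory to the geometric mean of p-values, and our $K\kappa_K$ equals their constant.

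## 3 Calibration-Only Approach

### 3.1 Problem Setting and Notations

A question has an unknown answer $A$ in a countably infinite set. We observe answers $R_1,\dots,R_m$ with confidences $c_1,\dots,c_m\in(0,1)$, and we condition on the confidences. Let $S=\{t:R_t=A\}$.

**Assumption (calibration).** The events $\{t\in S\}$ are independent, with probabilities $c_t$.

Write $\mu$ for this law of $S$. The assumption follows from Assumption 1 and the first half of Assumption 3 of Aghazadeh et al. Wrong answers may have any values and may depend on one another and on $S$.

A *rule* $\psi$ returns at most $L$ answers, possibly using independent randomness. Its risk is

$$\operatorname{Risk}(\psi)=\sup\ \mathbb P(A\notin\psi),$$

where the supremum is over all $A$ and all laws satisfying the assumption. Let $\mathcal R^{\rm det}$ and $\mathcal R^{\rm rand}$ be the infimum of the risk over deterministic and randomized rules.

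**From now on $K=L+1$** and $p=1/K$. With $\mathrm{kl}$ the Bernoulli relative entropy, put

$$w_t=w(c_t)=\max\{\ell_K(c_t),0\},\qquad q_t=\min\{c_t,p\},\qquad W=\sum_t w_t,$$

$$Z(S)=\sum_{t\in S}w_t-\frac WK,\qquad \sigma^2=p(1-p)\sum_tw_t^2,\qquad \Phi=e^{-\sum_t\mathrm{kl}(q_t\|c_t)}.$$

Let $Q$ be the product law with inclusion probabilities $q_t$. Comparing one coordinate at a time gives

$$\mu(S)=\Phi\,e^{Z(S)}\,Q(S).\tag{1}$$

### 3.2 Minimax Framework

A *cover* is a tuple of functions $y_1,\dots,y_K:2^{[m]}\to[0,\infty)$ such that

$$\sum_{i=1}^K y_i(S_i)\ge1\quad\text{for all pairwise disjoint }S_1,\dots,S_K.$$

Its *cost* is $\frac1K\sum_i\mathbb E_\mu y_i$.

**Lemma 3.1 (Rules give covers).** *Every rule $\psi$ gives a cover of cost at most $\operatorname{Risk}(\psi)$. If $\psi$ is deterministic, the cover is $\{0,1\}$-valued.*

**Proof Sketch.** Fix $K$ answers. Let $y_i(S)$ be the largest probability of omitting the $i$th when it occupies exactly the positions $S$. Every shortlist omits one of the $K$. The full proof is in Appendix A.

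### 3.3 Algorithms for Confidence-Based Shortlists

Give each observed answer the score $V(a)=\sum_{t:R_t=a}w_t$. Define

$$F(u)=\int_{-L/K}^{1/K}e^{ux}\,dx,\qquad \kappa_K=\min_{u\ge0}F(u),$$

and let $u_K$ be the minimizer. Write $[x]_0^1$ for $x$ clipped to $[0,1]$.

> **Vote.** Return the $L$ observed answers of highest score, or all of them if there are fewer.
>
> **SoftVote.** If $K=2$ or $W<Lu_K$, run Vote. Otherwise give each observed answer an interval of length
> $$\pi(a)=\Big[\frac LK+\frac{V(a)-W/K}{u_K}\Big]_0^1 .$$
> Lay the intervals end to end from $0$, draw $U$ uniformly from $[0,1)$, and return the answers whose intervals meet $U+\mathbb Z$.

Appendix C checks that $\sum_a\pi(a)\le L$, so SoftVote returns at most $L$ answers.

### 3.4 Theoretical Analysis: Fixed Budget

**Theorem 3.2 (Finite-sample bounds).** *For every confidence vector,*

$$\tfrac1K\,e^{-\sigma\sqrt K}\,\Phi\ \le\ \mathcal R^{\rm rand}\ \le\ \operatorname{Risk}(\mathrm{Vote})\ \le\ \Phi .$$

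*The lower bound holds even if the answers must be independent. Along an infinite confidence sequence, the minimax risk tends to zero if and only if $\sum_t(c_t-1/K)_+^2=\infty$.*

**Proof Sketch.** Vote can miss $A$ only when $Z(S)\le0$, so (1) gives the upper bound. The lower bound compares $K$ laws under which different answers are correct. The full proof is in Appendix A.

These bounds typically differ by a factor $e^{\Theta(\sqrt m)}$. The main theorem closes the gap. Call a confidence sequence *regular* if:

1. the empirical law of $w_1,\dots,w_m$ converges weakly to a law $\omega$ that is not purely atomic, and
2. $\frac1m\sum_{t\le m} w_t^2$ converges to a finite limit.

Almost every i.i.d. sequence is regular if its law has a density, gives mass to $(1/K,1)$, and satisfies $\mathbb E\,w(C)^2<\infty$.

**Theorem 3.3 (Exact minimax asymptotics).** *Fix $L\ge1$ and a regular sequence, and let $\Lambda=\Phi/(\sigma\sqrt{2\pi})$. As $m\to\infty$,*

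$$\mathcal R^{\rm det}\sim\operatorname{Risk}(\mathrm{Vote})\sim\Lambda,\qquad\quad \mathcal R^{\rm rand}\sim\operatorname{Risk}(\mathrm{SoftVote})\sim\kappa_K\Lambda .$$

**Proof Sketch.** Near zero, the law of $Z$ under $\mu$ is approximately $\Lambda e^z\,dz$, which gives both upper bounds. For randomized rules, we pack this measure with $K$-tuples summing to zero and lift the tuples to partitions of the samples.

Averaging over partitions cannot prove more than $\kappa_K\Lambda$, since it applies to randomized rules too. For deterministic rules we first shift the cover toward confident samples. We then move each part of a random partition along a chain that changes $Z$ in small steps. The positions at which the $K$ chains are first accepted must have positive sum, and convexity of $e^z$ shows that a common threshold at zero is best. The full proof is in Appendices B and C.

**Corollary 3.4 (Erdős–Kleitman problem for product measures).** *Fix $K\ge2$ and a regular sequence. Among families $\mathcal F\subseteq2^{[m]}$ with no $K$ pairwise disjoint members, the minimum of $1-\mu(\mathcal F)$ is $(1+o(1))\Lambda$. The threshold family $\{S:Z(S)>0\}$ attains this asymptotic value.*

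The next result shows that the choice of weights is forced.

**Proposition 3.5 (Uniqueness of the weights).** *Let the confidences be i.i.d. with $0<\mathbb E\,w(C)^2<\infty$. Suppose $v(C)$ is integrable and is not almost surely a nonnegative constant multiple of $w(C)$. Then there is $b>0$ such that, almost surely, the top-$L$ vote with weights $v(c_t)$ has risk at least $e^{bm}\Phi$ for all large $m$.*

**Proof Sketch.** A small perturbation of the probabilities $q_t$ defeats the $v$-vote while moving closer to $\mu$ in relative entropy. The full proof is in Appendix D.

In particular, this excludes $\ell_{K'}$ for every $K'\ne L+1$ whenever $w(C)$ takes at least two positive values.

### 3.5 Theoretical Analysis: Early Stopping

Now let the confidences $C_t$ be i.i.d., with calibration holding conditionally on them. A sequential rule is *$\delta$-correct* if, whatever the wrong answers, it stops with a shortlist omitting $A$ with probability at most $\delta$. Define

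$$\theta_t=\min\Big\{C_t,\frac{1-C_t}L\Big\},\qquad \alpha_t=\log\frac{1-\theta_t}{1-C_t},\qquad D=\mathbb E\,\mathrm{kl}(\theta_1\|C_1).$$

> **Stop.** After each sample, give answer $a$ the score $\sum_{t:R_t=a}(w_t+\alpha_t)$, which is zero for unseen answers. Stop when the $K$th largest score is at most $\sum_t\alpha_t-\log(1/\delta)$. Return the answers whose scores exceed that level.

**Theorem 3.6 (Optimal number of calls).** *If $0<\mathbb E\,w(C)^2<\infty$, then Stop is $\delta$-correct and uses at most $\log(1/\delta)/D+O(1)$ calls in expectation, uniformly over the wrong answers. There is an i.i.d. law on which every $\delta$-correct rule needs at least $(1-o(1))\log(1/\delta)/D$ expected calls as $\delta\to0$.*

**Proof Sketch.** Each answer is tested by a likelihood ratio that is a martingale if that answer is correct. Any $L$ wrong answers must share the wrong samples, so one of them is soon rejected. The full proof is in Appendix E.

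**Interpretation.** For $L=1$ we have $\alpha_t=w_t$, and the rule stops when the runner-up has $V(a)\le\frac12(W-\log\frac1\delta)$. Scattered wrong answers count against the runner-up as much as votes for the leader do.

## 4 Examples

**Calibrated CGES can be inconsistent.** Let $C=0.4$ with probability $0.9$ and $C=0.6$ otherwise, and let all wrong samples agree. With weights $\ell_{K'}$, the lead of the correct answer has drift

$$\mathbb E[(2C-1)\ell_{K'}(C)]=0.2\log1.5-0.16\log(K'-1).$$

This is negative for every $K'\ge3$. The CGES implementation eventually uses $K'=3$, so its scores eventually favor the wrong answer. Vote with $L=1$ has risk at most $0.96^{n/2}$ after $n$ samples of confidence $0.6$.

**The value of randomization.** We have $\kappa_2=1$, $\kappa_3\approx0.841$, $\kappa_4\approx0.665$ and $\kappa_5\approx0.540$. With four guesses, randomizing near ties therefore removes about 46% of the asymptotic worst-case error.

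## 5 Conclusions

The CGES weights have a justification that needs no symmetry among wrong answers. With $K=L+1$ and clipping at zero, they are asymptotically minimax among all deterministic rules under calibration alone. An explicit softening of the same vote is asymptotically minimax among all rules.

## Limitations

As in the ideal CGES model, calibration must hold for the question at hand. This is stronger than low calibration error over a benchmark. Theorem 3.3 excludes purely atomic confidence laws, so it does not settle the Erdős–Kleitman problem for the uniform measure. Its worst case allows dependent wrong answers; for independent ones we prove only Theorem 3.2. We give no convergence rate and report no experiments.

## References

- Aghazadeh, Ghasemi, Beyhaghi and Pishro-Nik (2025). CGES: Confidence-guided early stopping for efficient and accurate self-consistency. arXiv:2511.02603.
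- Bahadur and Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Berend and Kontorovich (2013). Consistency of weighted majority votes. arXiv:1312.0451.
- Breiman (1968). *Probability.* Addison-Wesley.
- Chi, Kupavskii, Sokolov and Wang (2026). Solution of the Erdős–Kleitman matching problem for large matchings. arXiv:2612.09792.
- Di et al. (2025). Best-of-Majority: Minimax-optimal strategy for pass@k inference scaling. arXiv:2510.03199.
- Embrechts and Puccetti (2006). Bounds for functions of dependent risks. *Finance Stoch.* 10.
- Fishburn, Frankl, Freed, Lagarias and Odlyzko (1986). Probabilities for intersecting systems and random subsets of finite sets. *SIAM J. Algebraic Discrete Methods* 7.
- Frankl (1987). The shifting technique in extremal set theory. *Surveys in Combinatorics.*
- Frankl and Kupavskii (2017). Families with no $s$ pairwise disjoint sets. *J. London Math. Soc.* 95.
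- Huang, Ma and Zhou (2026). Optimal Bayesian stopping for efficient inference of consistent LLM answers. arXiv:2602.05395.
- Hughes (1997). The smallest list for the arbitrarily varying channel. *IEEE Trans. Inform. Theory* 43.
- Kleitman (1968). Maximal number of subsets of a finite set no $k$ of which are pairwise disjoint. *J. Combin. Theory* 5.
- Lorden (1970). On excess over the boundary. *Ann. Math. Statist.* 41.
- Ota, Iwase, Ichihara, Komiyama and Imaizumi (2026). CITE: Anytime-valid statistical inference in LLM self-consistency. arXiv:2605.05873.
- Nitzan and Paroush (1982). Optimal decision rules in uncertain dichotomous choice situations. *Internat. Econom. Rev.* 23.
- Singh and Ray Chowdhury (2026). Sequential anytime valid tests for efficient inference-time alignment. arXiv:2611.26413.
- Vovk and Wang (2020). Combining p-values via averaging. *Biometrika* 107.
- B. Wang and R. Wang (2011). The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.* 102.
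- X. Wang et al. (2023). Self-consistency improves chain of thought reasoning in language models. *ICLR.*

## Appendix A: Full Proofs of Lemma 3.1 and Theorem 3.2

Fix distinct answers $a_0,a_1,\dots,a_K$.

**Lemma 3.1.** Let $y_i(S)$ be the maximum of $\mathbb P(a_i\notin\psi(r))$ over all $r\in\{a_0,\dots,a_K\}^m$ with $\{t:r_t=a_i\}=S$. Take $A=a_i$, draw $S\sim\mu$, and present a maximizing $r$. This shows that $\mathbb E_\mu y_i\le\operatorname{Risk}(\psi)$.

Given disjoint $S_1,\dots,S_K$, put $a_i$ on $S_i$ and $a_0$ elsewhere. The shortlist omits one of $a_1,\dots,a_K$, so $\sum_iy_i(S_i)\ge1$. ∎

**Theorem 3.2, upper bound.** If Vote omits $A$, then either $A$ is unobserved or $L$ other answers have at least its score. In both cases $KV(A)\le W$. By (1),

$$\operatorname{Risk}(\mathrm{Vote})\le\mu(Z\le0)=\Phi\,\mathbb E_Q[e^Z\mathbf 1\{Z\le0\}]\le\Phi.\tag{2}$$

**Lower bound.** In the *random coloring*, each $t$ independently receives each color $1,\dots,K$ with probability $q_t$, and color $0$ otherwise. Let $S_i$ be color class $i$ and $Z_i=Z(S_i)$. For $i\ge1$, the set $S_i$ has law $Q$, so $Z_i$ has mean zero and variance $\sigma^2$. Also $\sum_{i=1}^KZ_i=0$, because indices of positive weight never receive color $0$.

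Read color $j$ as answer $a_j$. Let $P_i$ have density $\Phi e^{Z_i}$ with respect to the coloring. It is a product law, and by (1) it is calibrated for $A=a_i$. Every shortlist omits some $a_i$ with $i\ge1$, so

$$\operatorname{Risk}(\psi)\ge\frac1K\sum_{i=1}^KP_i(a_i\notin\psi)\ge\frac\Phi K\,\mathbb E\,e^{\min_iZ_i}\ge\frac\Phi Ke^{-\sigma\sqrt K}.$$

The last step uses Jensen's inequality and $\mathbb E\max_i|Z_i|\le\sigma\sqrt K$.

**Consistency.** If $\sum(c_t-p)_+^2=\infty$, Pinsker's inequality gives $\Phi\to0$. Otherwise $\sup_tc_t<1$, so $w_t^2$ and $\mathrm{kl}(q_t\|c_t)$ are both $O((c_t-p)_+^2)$. The lower bound then stays away from zero. ∎

## Appendix B: Two Local Limit Lemmas

The sequence is regular in Appendices B and C. Put $s^2=\sum_{t\le m}w_t^2$. Regularity gives $s^2\asymp m$, $W\asymp m$ and $\max_{t\le m}w_t=o(s)$. The first lemma adapts the classical argument in Breiman (1968) to weighted sums.

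**Lemma B.1.** *Let $U_t$ be i.i.d., centered, finitely valued vectors in $\mathbb R^d$ with nonsingular covariance $\Sigma$. Put $X=\sum_{t\le m}w_tU_t$ and $N=(2\pi s^2)^{d/2}\sqrt{\det\Sigma}$. Then*

$$N\,\mathbb Ef(X)\to\int f\quad\text{for all }f\in C_c(\mathbb R^d),\qquad N\sup_x\mathbb P(\|X-x\|_\infty\le1)=O(1).$$

*Proof.* Let $G(x,r)=\min\{1,(1-\cos xr)/r^2\}$, extended continuously to $r=0$. By weak convergence, $\frac1m\sum_tG(w_t,r)\to\int G(x,r)\,d\omega(x)$ uniformly for bounded $r$. The limit is continuous. It is positive because $G(\cdot,r)$ has countably many zeros and $\omega$ is not purely atomic. Hence on each bounded range of $r$ there is $b>0$ with

$$\sum_t(1-\cos w_tr)\ge bmr^2\quad\text{for large }m.$$

Let $\chi$ be the characteristic function of $X$. For bounded $\xi$ it follows that

$$|\chi(\xi)|^2=\prod_t\mathbb E\cos\big(w_t\langle\xi,U_1-U_2\rangle\big)\le e^{-2bm\,\xi^\top\Sigma\xi}.\tag{3}$$

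Lindeberg's theorem gives $\chi(\xi/s)\to e^{-\xi^\top\Sigma\xi/2}$.

Suppose $f(x)=\int\hat f(\xi)e^{i\langle\xi,x\rangle}d\xi$ is integrable and $\hat f\in C_c$. Dominated convergence, justified by (3), gives

$$N\,\mathbb Ef(X)=\frac N{s^d}\int\hat f(\xi/s)\chi(\xi/s)\,d\xi\to(2\pi)^d\hat f(0)=\int f .$$

The same domination gives an $O(1)$ bound uniform over translates of $f$.

Take the strictly positive function $f_0(x)=\prod_j(\operatorname{sinc}^2x_j+\operatorname{sinc}^2\sqrt2x_j)$, which is of this kind. Its translates give the second claim. Applying the limit to $f_0(x)e^{i\langle y,x\rangle}$ for every $y$, Lévy's theorem shows that $Nf_0(x)\,\mathbb P(X\in dx)$ converges weakly to $f_0(x)\,dx$. Testing against $f/f_0$ gives the first claim. ∎

Let $H=\{z\in\mathbb R^K:\sum z_i=0\}$, with the measure $dz_1\cdots dz_{K-1}$. Put $N_1=\sigma\sqrt{2\pi}$.

**Lemma B.2.** *Let $g\ge0$ on $H$ be continuous, compactly supported and symmetric in its coordinates. Let $g_1(z_1)=\int g\,dz_2\cdots dz_{K-1}$ be its marginal. For every sequence of covers,*

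$$\liminf_{m\to\infty}\ N_1\sum_i\mathbb E_Q[g_1(Z)\,y_i]\ge\int g .$$

*Proof.* Truncation at $1$ preserves covers, so assume $y_i\le1$. In the random coloring, let $\mathbf Z=(Z_1,\dots,Z_K)$, and let $\mathbf Z'$ be a conditionally independent copy given $S_1$. Consider the three vectors

$$Z_1,\qquad(Z_1,\dots,Z_{K-1}),\qquad(Z_1,\dots,Z_{K-1},Z'_2,\dots,Z'_{K-1}).$$

Each is a weighted sum of i.i.d. vectors of centered color indicators $U^{(i)}$, $U'^{(i)}$.

For $i\ge2$ we have $\mathbb E[U^{(i)}\mid U^{(1)}]=-U^{(1)}/L$. Subtracting these conditional means is a linear map of determinant one. It turns the second and third covariance matrices into $\operatorname{diag}(p(1-p),\Gamma)$ and $\operatorname{diag}(p(1-p),\Gamma,\Gamma)$. The block $\Gamma$ is nonsingular because the multinomial covariance of $K-1$ colors is nonsingular. (For $K=2$ it is empty.) So Lemma B.1 applies to all three vectors, and their normalizers satisfy $N_1N_3=N_2^2$.

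Set $h(S_1)=(N_2/N_1)\,\mathbb E[g(\mathbf Z)\mid S_1]$. By Lemma B.1, each of

$$N_1\mathbb Eh^2=N_3\mathbb E[g(\mathbf Z)g(\mathbf Z')],\qquad N_1\mathbb E[h\,g_1(Z_1)]=N_2\mathbb E[g(\mathbf Z)g_1(Z_1)],\qquad N_1\mathbb E[g_1(Z_1)^2]$$

tends to $\int g_1^2$. Thus $N_1\mathbb E(h-g_1(Z_1))^2\to0$. Both functions vanish unless $Z_1$ lies in a fixed bounded interval, which has probability $O(1/N_1)$. Cauchy–Schwarz therefore gives $N_1\mathbb E|h-g_1(Z_1)|\to0$.

The cover inequality and symmetry now yield

$$\int g+o(1)=N_2\mathbb Eg(\mathbf Z)\le N_2\sum_i\mathbb E[g(\mathbf Z)y_i(S_i)]=N_1\sum_i\mathbb E_Q[g_1(Z)y_i]+o(1).\qquad∎$$

## Appendix C: Full Proofs of Theorem 3.3 and Corollary 3.4

By (1), every cover satisfies

$$\frac{\text{cost}}\Lambda=\frac{N_1}K\sum_i\mathbb E_Q[e^Zy_i].\tag{4}$$

After proving the upper bounds, we show that every cover costs at least $(\kappa_K-o(1))\Lambda$ and every $\{0,1\}$-valued cover costs at least $(1-o(1))\Lambda$. Lemma 3.1 then gives the theorem.

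Write $u=u_K$, $z_-=-uL/K$ and $z_+=u/K$. For $L=1$ we have $u=0$. For $L\ge2$, the function $F$ is convex, and for $x>0$ its derivative has the sign of $x(e^x+L)/K-e^x+1$. At $x=2\log L$ this equals $2L\log L-L^2+1<0$. In all cases,

$$u\ge2\log L.\tag{5}$$

**Step 1 (upper bounds).** Let $y$ be bounded, piecewise continuous and zero for large $z$. By (1) and Lemma B.1,

$$\mathbb E_\mu y(Z)/\Lambda\to\int e^zy(z)\,dz.\tag{6}$$

Here the uniform bound in the lemma controls the left tail, and jumps are handled by continuous upper and lower approximations. With (2), this gives $\operatorname{Risk}(\mathrm{Vote})\le(1+o(1))\Lambda$.

For SoftVote, let $K\ge3$ and $W\ge Lu$. Suppose $r$ answers have $\pi(a)>0$. If $r\le L$, then $\sum\pi(a)\le L$. If $r\ge K$, then

$$\sum_a\pi(a)\le\frac{rL}K+\frac{W-rW/K}u=L+\frac{r-K}K\Big(L-\frac Wu\Big)\le L.$$

The rule omits $A$ with probability $y_u(Z)$, where $y_u(z)=[1/K-z/u]_0^1$. This also holds when $A$ is unobserved. Integration by parts gives

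$$\int e^zy_u(z)\,dz=\frac1u\int_{z_-}^{z_+}e^z\,dz=\kappa_K,$$

so (6) gives $\operatorname{Risk}(\mathrm{SoftVote})\sim\kappa_K\Lambda$.

**Step 2 (lower bound for all covers).** We use the following theorem of Wang and Wang (2011). Suppose a law has a monotone density on $[a,b]$ and mean in $[a+\frac{b-a}K,\ b-\frac{b-a}K]$. Then there are $K$ random variables with that law whose sum is constant.

We build a measure on $H$ from two pieces.

*Central piece (absent if $K=2$).* The equation $F'(u)=0$ says that $\int_{z_-}^{z_+}ze^z\,dz=0$. Moreover $z_+-(z_+-z_-)/K=0$, so the theorem applies to the density proportional to $e^z$ on $[z_-,z_+]$. It gives a measure on $H$ whose $K$ marginals sum to $e^z\,dz$ on that interval.

*Tail piece.* Place mass $e^z\,dz$ at $(z,-z/L,\dots,-z/L)$ for $z<z_-$. The marginals of this measure sum to density $e^x$ on $x<z_-$ and $L^2e^{-Lx}$ on $x>z_+$. By (5), the latter is at most $e^x$.

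The total mass is $e^{z_-}+\frac1K\int_{z_-}^{z_+}e^z\,dz$. For $K=2$ this is $1=\kappa_2$. For $K\ge3$ it equals $\int e^zy_u=\kappa_K$, by the zero-mean identity. After symmetrization, each marginal has density at most $e^z/K$.

Fix $\varepsilon>0$. Restrict the measure to a symmetric compact set, losing mass at most $\varepsilon$. Convolve it with a symmetric continuous probability density on $H$ supported in $\|z\|_\infty\le\varepsilon$. The resulting density $g$ has $\int g\ge\kappa_K-\varepsilon$ and $g_1(z)\le e^{z+\varepsilon}/K$. Lemma B.2 and (4) give

$$\liminf\ \text{cost}/\Lambda\ge e^{-\varepsilon}(\kappa_K-\varepsilon).$$

Let $\varepsilon\to0$.

**Step 3 (shifting).** Now let the cover be $\{0,1\}$-valued, and put $\mathcal F_i=\{y_i=0\}$. The cover property says that there are no pairwise disjoint sets $S_i\in\mathcal F_i$, $i=1,\dots,K$. Relabel so that $c_1\ge\dots\ge c_m$.

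For $j<t$, the $(j,t)$-shift of a family replaces $t$ by $j$ in each member containing $t$ but not $j$, unless the resulting set is already present. It does not decrease $\mu$-measure.

Shifting all the families together preserves the cover property. To see this, suppose the shifted families had disjoint members $G_i$. One of them is new, so it contains $j$, omits $t$, and came from the set with $j$ replaced by $t$. The others omit $j$ and hence are old. If one of those contains $t$, it survived only because its shifted version was already present. Exchanging $j$ and $t$ in all the $G_i$ thus gives disjoint members of the original families, a contradiction.

Each nontrivial shift lowers the sum of all elements of all members. We may therefore assume that every $\mathcal F_i$ is invariant under all shifts. Then

$$\text{there are no sets }T_i\in\mathcal F_i\text{ with }\sum_{i=1}^K|T_i\cap[r]|\le r\text{ for every }r.\tag{7}$$

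Otherwise, list the pairs $(t,i)$ with $t\in T_i$ in increasing order of $t$, and move the $j$th pair to position $j$. The inequalities give $j\le t$. The resulting sets are disjoint, and they belong to the $\mathcal F_i$ by shift invariance.

**Step 4 (chains).** Fix $\varepsilon\in(0,1/K)$ and a symmetric continuous probability density $g$ on $H$ supported in $\|z\|_\infty\le\varepsilon$. For $\eta>0$ put $\bar g(z)=\max_{|x-z|\le\eta}g_1(x)$. By uniform continuity, all sufficiently small $\eta\le\varepsilon$ satisfy $(e^\eta-1)\sum_{k\in\mathbb Z}\bar g(z-k\eta)\le1+\varepsilon$ for every $z$. Nonzero terms have $k\eta\le z+2\varepsilon$, so

$$(e^\eta-1)\sum_ke^{k\eta}\,\bar g(z-k\eta)\le(1+\varepsilon)e^{z+2\varepsilon}.\tag{8}$$

The support of $\omega$ is uncountable. We can therefore choose such an $\eta$ and a $\beta>0$ with both $\beta$ and $\beta+\eta$ in the support. Fix an integer $n$ with $e^{-n\eta}\le\varepsilon$, and put $\zeta=\min\{\beta/2,\eta/(3n)\}$.

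The indices with $|w_t-\beta-\eta|<\zeta$ form an interval. Split it into halves $I_1,I_2$. Similarly, split the indices with $|w_t-\beta|<\zeta$ into $I_3,I_4$. Then $I_1<I_2<I_3<I_4$, each has size $\Theta(m)$, and $q_t=p$ on all four.

Call $S$ *typical* if $\big||S\cap I_j|-p|I_j|\big|\le m^{2/3}$ for each $j$. By Hoeffding's inequality, atypical sets have $Q$-measure at most $8e^{-2m^{1/3}}$.

For typical $S$, order each of $S\cap I_1$, $I_2\setminus S$, $S\cap I_3$ and $I_4\setminus S$ uniformly and independently. For large $m$ and $0\le k\le n$, define:

- $S^{(k)}$ by adding the first $k$ elements of $I_2\setminus S$ and deleting the first $k$ of $S\cap I_3$;
- $S^{(-k)}$ by deleting the first $k$ elements of $S\cap I_1$ and adding the first $k$ of $I_4\setminus S$.

For $|k|\le n$ these sets have three properties.

(a) $|Z(S^{(k)})-Z(S)-k\eta|\le2n\zeta\le\eta$.

(b) For every $r$,
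$$|S^{(k)}\cap[r]|-|S\cap[r]|\le k\,\mathbf 1\{\min I_2\le r\le\max I_3\}.$$
For $k>0$, the left side is at most $k$ in this range and zero outside it. For $k<0$, it equals $k$ in the range and is nonpositive outside it.

(c) If $S\sim Q$, then $\mathbb P(S\text{ typical},\,S^{(k)}=T)\le(1+o(1))Q(T)$ uniformly in $T$.

To prove (c), note that every preimage of $T$ has measure $Q(T)$. For $k>0$, counting preimages bounds the probability by

$$Q(T)\,\frac{\binom{|T\cap I_2|}k\binom{|I_3\setminus T|}k}{\binom{|I_2\setminus T|+k}k\binom{|T\cap I_3|+k}k}.$$

If $T$ has a typical preimage, the fraction tends uniformly to $L^{-k}L^k=1$. For negative $k$, use $|k|$ and replace $(I_2,I_3)$ by $(I_4,I_1)$.

**Step 5 (convexity).** Let $S_1,\dots,S_K$ be disjoint and typical, with any orderings. Let $k_i$ be the least $k\in[-n,n]$ with $S_i^{(k)}\in\mathcal F_i$, or $n+1$ if there is none. We claim that

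$$\sum_ie^{k_i\eta}\ge K.$$

If some $k_i=n+1$, that term alone exceeds $1/\varepsilon>K$. Otherwise $\sum_ik_i>0$: if not, (b) shows that the sets $S_i^{(k_i)}$ contradict (7). The claim then follows from the AM–GM inequality.

Since $y_i(S_i^{(k)})=1$ for $-n\le k<k_i$, summing geometric series gives

$$(e^\eta-1)\sum_i\sum_{k=-n}^ne^{k\eta}y_i(S_i^{(k)})\ge\sum_i(e^{k_i\eta}-e^{-n\eta})\ge K(1-\varepsilon).\tag{9}$$

**Step 6 (lower bound for $\{0,1\}$-valued covers).** Put $\tilde y_i(S)=1$ for atypical $S$. For typical $S$ put

$$\tilde y_i(S)=\frac{e^\eta-1}{K(1-\varepsilon)}\sum_{k=-n}^ne^{k\eta}\,\mathbb E\,y_i(S^{(k)}),$$

with the expectation over the orderings. By (9), $\tilde y$ is a cover, so Lemma B.2 applies to it. Atypical sets contribute $o(1)$. For typical sets, (a) gives $g_1(Z(S))\le\bar g(Z(S^{(k)})-k\eta)$. Using (c), and then (8) and (4),

$$\begin{aligned}
1-o(1)&\le(1+o(1))\frac{N_1(e^\eta-1)}{K(1-\varepsilon)}\sum_i\sum_ke^{k\eta}\,\mathbb E_Q[\bar g(Z-k\eta)\,y_i]\\
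&\le(1+o(1))\,\frac{(1+\varepsilon)e^{2\varepsilon}}{1-\varepsilon}\cdot\frac{\text{cost}}\Lambda .
\end{aligned}$$

Letting $m\to\infty$ and then $\varepsilon\to0$ proves Theorem 3.3. ∎

**Corollary 3.4.** Delete $\emptyset$ from $\mathcal F$ if it is present. This changes the measure by at most $\Phi e^{-W/K}=o(\Lambda)$. Now $y_i=1-\mathbf 1_{\mathcal F}$ is a $\{0,1\}$-valued cover, so Steps 3–6 give the lower bound. Any $K$ disjoint sets satisfy $\sum_iZ(S_i)\le0$, so $\{Z>0\}$ has no $K$ disjoint members. By (6), its complement has measure $(1+o(1))\Lambda$. ∎

## Appendix D: Full Proof of Proposition 3.5

Assign each wrong sample with $v(C_t)>0$ uniformly to one of $L$ fixed decoys. Give every other wrong sample a fresh answer. Let $P_x$ be the resulting law when a sample of confidence $c$ is correct with probability $x(c)\in(0,1)$. Put

$$\Delta(x)=\mathbb E[vx]-\tfrac1L\mathbb E[v_+(1-x)].$$

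If $\Delta(x)<0$, the strong law shows that under $P_x$ the vote eventually omits $A$. It is outscored by the decoys or, if $v_+=0$ almost surely, by the first $L$ fresh answers.

Let $q(c)=\min\{c,p\}$ and $x=q+\varepsilon f$, where $f$ is bounded and supported on $\{c\ge p\}$. Direct calculation gives

$$\Delta(q)=-\mathbb E[v_-q]-\tfrac1L\mathbb E[v_+(1-Kq)]\le0,$$

$$\mathbb E\,\mathrm{kl}(x\|C)=\mathbb E\,\mathrm{kl}(q\|C)-\varepsilon\,\mathbb E[wf]+O(\varepsilon^2).$$

If $\Delta(q)<0$, take $f=\mathbf 1\{c\ge p\}$. If $\Delta(q)=0$, then $v\ge0$ and $v$ vanishes on $\{c<p\}$, almost surely. The hypothesis then makes $v$ and $w$ linearly independent, so we can choose $f$ with $\mathbb E[wf]=1$ and $\mathbb E[vf]=-1$. This gives $\Delta(x)=-\varepsilon K/L$.

In both cases, a small $\varepsilon>0$ gives $\Delta(x)<0$ and $\mathbb E\,\mathrm{kl}(x\|C)<\mathbb E\,\mathrm{kl}(q\|C)$.

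Condition on the confidences, and let $E_m$ be the error event. For almost every sequence, $P_x(E_m)\to1$. Let $P$ be the calibrated law, given by $x(c)=c$. Data processing gives

$$P_x(E_m)\log\frac1{P(E_m)}\le\sum_{t\le m}\mathrm{kl}(x(c_t)\|c_t)+\log2 .$$

Divide by $m$ and compare with $-\frac1m\log\Phi\to\mathbb E\,\mathrm{kl}(q\|C)$. ∎

## Appendix E: Full Proof of Theorem 3.6

Let $h=\log(1/\delta)$ and $Y_t=\mathbf 1\{R_t=A\}$. For every answer $a$, seen or unseen, put

$$M_m(a)=\prod_{t\le m:\,R_t=a}\frac{\theta_t}{C_t}\ \prod_{t\le m:\,R_t\ne a}\frac{1-\theta_t}{1-C_t}.$$

Since $\log(C_t/\theta_t)=w_t$, Stop halts at the first time $\tau$ when at most $L$ answers have $M_\tau(a)<e^h$. It returns exactly those answers.

**Step 1 (correctness).** The process $M_m(A)$ is a nonnegative martingale of mean one in the filtration of $(C_t,Y_t)$. By Ville's inequality it reaches $1/\delta$ with probability at most $\delta$.

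**Step 2 (expected calls).** For any $L$ distinct wrong answers, the average increment of $\log M_t$ is at least

$$\xi_t=\alpha_t-(1-Y_t)(\alpha_t+w_t)/L .$$

These variables are i.i.d. with mean $D>0$. They have finite variance because $0\le\alpha_t\le w_t+\log2$. Once $\sum_t\xi_t\ge h$, fewer than $L$ wrong answers have $M_m(a)<e^h$, so the rule has stopped.

Lorden (1970) bounds the mean overshoot of such a walk by $\mathbb E\xi_1^2/D$. With Wald's identity, this gives $\mathbb E\tau\le h/D+\mathbb E\xi_1^2/D^2$.

**Step 3 (lower bound).** Define an i.i.d. law $P_1$ as follows. Given $C_t$, emit $a_1$ with probability $C_t$, each of $a_2,\dots,a_K$ with probability $\theta_t$, and $a_0$ otherwise. For $i\ge2$, let $P_i$ emit $a_i$ with probability $C_t$, and otherwise follow $P_1$ conditioned on $C_t$ and $R_t\ne a_i$.

Each $P_i$ is calibrated for $A=a_i$. For $i\ge2$, the likelihood ratio of $P_1$ to $P_i$ is $M_m(a_i)$, and $\frac1m\log M_m(a_i)\to D$ almost surely under $P_1$.

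Fix $\varepsilon\in(0,1/2)$ and $n=\lfloor(1-2\varepsilon)h/D\rfloor$. For any $\delta$-correct rule and $i\ge2$, a change of measure gives

$$P_1(\tau\le n,\ a_i\text{ omitted})\le\delta e^{(1-\varepsilon)h}+P_1\Big(\max_{m\le n}\log M_m(a_i)>(1-\varepsilon)h\Big).$$

Both terms tend to zero as $\delta\to0$. Also $P_1(\tau\le n,\ a_1\text{ omitted})\le\delta$. Every shortlist omits one of $a_1,\dots,a_K$, so $P_1(\tau\le n)\to0$ uniformly over $\delta$-correct rules. Letting $\varepsilon\to0$ completes the proof. ∎
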